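\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pirr}{P_{\mathrm{irr}}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\F}{\mathbb{F}}

\title{Influence Maximization with Stubborn Nodes:\\
A Computational Phase Transition and Its Critical Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An independent cascade network is \emph{$\gamma$-stubborn} if every node stays inactive with probability at least $\gamma$ when all its in-neighbors try to activate it. This condition is assumed in online influence maximization in order to estimate edge probabilities from node-level feedback. We ask whether it also makes the choice of seeds computationally easier, and find a phase transition at $\gamma=1/\ee$. For $\gamma\le1/\ee$, beating the classical ratio $1-1/\ee$ by a constant is NP-hard. For $\gamma>1/\ee$, a polynomial-time algorithm achieves the ratio $1-1/\ee+\Omega(\sqrt{\gamma-1/\ee})$ on every directed graph. The hardness of Unique Games shows that this improvement is optimal up to a constant factor. The greedy algorithm improves on $1-1/\ee$ by only $O(\gamma-1/\ee)$ in the worst case.
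\end{abstract}

\section{Introduction}

The \emph{influence maximization} (IM) problem asks for $K$ seeds in a social network from which a cascade reaches as many nodes as possible. Under the \emph{independent cascade} (IC) model, the greedy algorithm comes arbitrarily close to the ratio $1-1/\ee$ \citep{KKT}. This is optimal unless P $=$ NP, because the problem contains maximum coverage \citep{Feige}. The same ratio is therefore the usual benchmark in \emph{online influence maximization} (OIM), where the edge probabilities must be learned.

Guarantees for learning, however, often hold only on a restricted class of networks. In their study of OIM with node-level feedback, \citet[Assumption 1]{ZCSZ} require that, for some $\gamma\in(0,1)$,
\begin{equation}\label{eq:stubborn}
\prod_{e\in E_v}(1-p(e))\ge\gamma\qquad\text{for every node }v,
\end{equation}
where $E_v$ is the set of edges entering $v$. They interpret $\gamma$ as the stubbornness of a node and use it to control their estimator. The standard reduction from maximum coverage has edges of probability one, so it violates \eqref{eq:stubborn} for every $\gamma$. Nor can these probabilities simply be lowered. If $d$ sets share an element with equal edge probabilities, each edge gets probability $O(1/d)$, and covering the element twice becomes almost twice as valuable as covering it once.

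It is thus natural to ask whether $1-1/\ee$ is still the right ratio on stubborn networks. To our knowledge, this question has not been considered before.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Networks & Algorithm & Hardness & Reference\\
\hline
Directed & $1-1/\ee$ & $1-1/\ee$ & \citet{KKT}\\
Undirected & $1-1/\ee+\Omega(1)$ & & \citet{KL}\\
Undirected & & $1-\Omega(1)$ & \citet{ST}\\
Directed, $\eps\le0$ & $1-1/\ee$ & $1-1/\ee$ & Theorem \ref{thm:hard}\\
Directed, $\eps>0$ & $1-1/\ee+\Omega(\sqrt\eps)$ & $1-1/\ee+O(\sqrt\eps)$ & Theorems \ref{thm:alg} and \ref{thm:hard}\\
\hline
\end{tabular}
\caption{Approximation ratios for IM under the IC model, up to arbitrarily small additive constants. The last two rows concern $\gamma$-stubborn networks, with $\eps=1+\ln\gamma$.}
\label{tab:results}
\end{table}

\paragraph{Our contribution.}
Let $\alpha^*(\gamma)$ be the supremum of the ratios achievable in randomized polynomial time on networks satisfying \eqref{eq:stubborn}. We show that, unless NP $\subseteq$ BPP,
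\[
\alpha^*(\gamma)=
\begin{cases}
1-1/\ee, & 0<\gamma\le1/\ee,\\
1-1/\ee+\Theta\big(\sqrt{\gamma-1/\ee}\,\big), & 1/\ee<\gamma<1.
\end{cases}
\]
The implied constants are absolute. The algorithm needs no condition on degrees, cycles or the budget, and the hard instances are acyclic. The upper bound in the second line uses the hardness of Unique Games, conjectured by \citet{Khot} and proved in a recent preprint \citep{UG}. It may also be read as conditional on that conjecture, and none of our other results depends on it. Table \ref{tab:results} compares these bounds with earlier ones. We also show that the greedy algorithm misses the square-root improvement, and that $\gamma=1/\ee$ is the threshold above which an efficient online learner can beat the benchmark $1-1/\ee$.

Our main technical result is a rounding inequality (Theorem \ref{thm:round}). The linear program for coverage loses the full factor $1-1/\ee$ only when the elements that matter receive fractional mass almost exactly one, in many small portions. We prove that the reverse reachable sets of a subcritical network cannot be so regular, and we determine the order of the unavoidable deviation.

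\paragraph{Related work.}
The closest result is that of \citet{KL}, who showed that greedy beats $1-1/\ee$ by a constant on undirected IC networks. \citet{ST} proved APX-hardness in that setting, and \citet{STY} analyzed greedy under the undirected linear threshold model. The algorithmic results rely on symmetry of the edges, which we do not assume. Better ratios are also known for coverage with bounded frequency \citep{AS} and for submodular functions with curvature bounded away from one \citep{SVW}. Stubbornness implies neither property.

\citet{LSV} bounded the \emph{size} of the influence in subcritical and supercritical regimes, using the matrix with entries $-\ln(1-p(e))$. \citet{KS} studied the benefit of optimized seeding near the percolation transition, and \citet{NS} used a subcriticality condition for network inference. These works do not address worst-case approximation ratios. Computational thresholds located at a phase transition are familiar from approximate counting \citep{Weitz,Sly}.

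Our algorithm combines the reverse sampling of \citet{BBCL} with the pipage rounding of \citet{AS}, and what is new is its analysis. The analysis borrows the covariance argument of \citet{OS} for decision trees, and the idea of following the leftmost successful line of a branching process \citep{Geiger}. The coverage instances in our Unique Games reduction are a routine adaptation of \citet{AM}.

\section{Preliminaries}

\subsection{Notations}
For $x\in[0,1]^V$ and $U\subseteq V$, the \emph{mass} of $U$ is $x(U)=\sum_{u\in U}x_u$. We write $t_+=\max\{t,0\}$ and $\kappa(t)=\min\{t,1\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants with subscripts are fixed.

\subsection{Stubborn Social Networks}
A network is a directed graph $G=(V,E)$ with $n$ nodes, $m$ edges and edge probabilities $p(e)$. Put $\theta(e)=-\ln(1-p(e))$. The \emph{load} of the network is $\max_v\sum_{e\in E_v}\theta(e)$. The network is \emph{$\gamma$-stubborn} if \eqref{eq:stubborn} holds, or equivalently, if its load is at most
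\[ \ln(1/\gamma)=1-\eps,\qquad\text{where }\eps=1+\ln\gamma. \]
For $\gamma\in(1/\ee,1)$ we have $\gamma-1/\ee\le\eps\le\ee(\gamma-1/\ee)$, so we state our bounds in terms of $\eps$.

\subsection{Offline Influence Maximization}
We use the live-edge description of the IC model \citep{KKT}. Each edge $e$ is independently \emph{live} with probability $p(e)$ and \emph{dead} otherwise. Equivalently, $e$ carries an independent Poisson variable $N_e$ of mean $\theta(e)$ and is live when $N_e\ge1$. The spread $\sigma(S)$ is the expected number of nodes reachable from $S$ by live paths. Given $1\le K\le n$, let $\OPT=\max_{|S|\le K}\sigma(S)\ge1$. An \emph{$\alpha$-approximation} is a set $S$ with $|S|\le K$ and $\sigma(S)\ge\alpha\,\OPT$.

The \emph{reverse reachable (RR) set} of a root $v$ consists of $v$ and all nodes with a live path to $v$. If $R$ is the RR set of a uniformly random root, then $\sigma(S)=n\Pr[R\cap S\ne\emptyset]$.

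\subsection{Online Influence Maximization}
In OIM the learner knows $G$ and $\gamma$ but not $p$. In each of $T$ rounds it picks a set $S_t$ of at most $K$ seeds. With node-level feedback, it then sees which nodes become active at each step of a fresh cascade. Its \emph{$\alpha$-scaled regret} is $T\alpha\,\OPT-\E\sum_t\sigma(S_t)$.

\section{IM Algorithm for Stubborn Networks}

Algorithm \ref{alg:main} samples RR sets, solves the linear relaxation of the resulting coverage problem, and rounds the solution. For $R$ the RR set of a uniformly random root, define
\[ \mathcal L(x)=\E[\kappa(x(R))],\qquad \mathcal F(x)=\E\Big[1-\prod_{u\in R}(1-x_u)\Big]. \]
Both equal $\sigma(S)/n$ at the indicator vector $\one_S$. Let $\hat{\mathcal L}$ and $\hat{\mathcal F}$ be the corresponding averages over the sample. Given $x$ with $x(V)=K$, pipage rounding finds in polynomial time a set $S$ of size $K$ with $\hat{\mathcal F}(\one_S)\ge\hat{\mathcal F}(x)$ \citep{AS}.

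\begin{algorithm}[ht]
\caption{RR-LP}\label{alg:main}
\textbf{Input}: A network of load at most $1-\eps<1$, budget $K$, failure probability $\delta$.
\begin{algorithmic}[1]
\STATE Sample $\lceil Cn^2\eps^{-1}(n\ln(2n/\eps)+\ln(1/\delta))\rceil$ independent RR sets with uniform roots.
\STATE By linear programming, find $x$ maximizing $\hat{\mathcal L}$ over $\{x\in[0,1]^V: x(V)=K\}$.
\STATE Return the set $S$ obtained from $x$ by pipage rounding.
\end{algorithmic}
\end{algorithm}

We first explain informally where the threshold and the exponent come from. An RR set is dominated by a branching process with Poisson offspring of mean $1-\eps$. Suppose that a network imitates an element lying in $d$ sets, each of mass $1/d$. Then the RR set should contain almost all of these $d$ nodes whenever it contains one of them. A critical process can achieve this, because it is large when conditioned on long survival. A subcritical process, under the same conditioning, has only about $1/\eps$ individuals, and has fewer than $d$ with probability about $\eps d$. Rounding gains about $\eps d$ from this event, and about $1/d$ because $1-(1-1/d)^d>1-1/\ee$. The sum is smallest at $d\approx\eps^{-1/2}$. The task of the next section is to show that no network does better, whatever its cycles and however the masses are distributed.

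\section{Approximation Analysis}\label{sec:analysis}

The analysis rests on the following inequality, which holds for each root separately.

\begin{theorem}\label{thm:round}
There is an absolute constant $c_0>0$ with the following property. Let $\eps\in(0,1)$, and let $R$ be the RR set of any root $v$ in a network of load at most $1-\eps$. Then, for every $x\in[0,1]^V$,
\[ \E\Big[1-\prod_{u\in R}(1-x_u)\Big]\ge\big(1-1/\ee+c_0\sqrt\eps\big)\,\E[\kappa(x(R))]. \]
\end{theorem}

Fix the network, $v$ and $x$, and write
\[ y=x(R),\qquad \ell=\E[\kappa(y)],\qquad \Gamma=1-\prod_{u\in R}(1-x_u)-(1-1/\ee)\kappa(y),\qquad \Delta=\E[\Gamma]. \]
We must show that $\Delta\ge c_0\sqrt\eps\,\ell$. We use four lemmas, proved in Appendices \ref{app:point}--\ref{app:small}. The first identifies the two sources of gain.

\begin{lemma}\label{lem:point}
We have $\Gamma\ge c\,\kappa(y)\,\kappa(|y-1|)$ and $\Gamma\ge c\,\kappa\big(\sum_{u\in R}x_u^2\big)$.
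\end{lemma}

Let $A\ge1$ be a parameter to be fixed later. The constants in the lemmas do not depend on it. Put
\[ \mu=\sqrt\eps,\qquad \nu=A^2\eps,\qquad b=1/300, \]
and assume that $\eps$ is so small that $\nu\le\mu\le1/36$. A node $u$ is \emph{light} if $x_u\le\nu$, \emph{medium} if $\nu<x_u\le\mu$, and \emph{heavy} if $x_u>\mu$. For $U\subseteq V$, let $H_u(U)$ be the sum of $\theta(e)$ over the edges from $u$ into $U$, and let
\[ Y(U)=\sum_{u\in V\text{ medium}}x_u\min\{H_u(U),b\}. \]
We call $U$ \emph{irregular} if its heavy nodes have total mass at least $1/12$, or if $Y(U)\ge3b$. Otherwise $U$ is \emph{regular}. Every superset of an irregular set is irregular. Define
\[ \Pirr=\Pr[y\ge1/4\text{ and }R\text{ is irregular}]. \]
An irregular RR set of mass close to one either has heavy nodes or has narrowly missed many medium nodes. Narrow misses force $y$ to fluctuate, so both cases lead to a gain.

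\begin{lemma}\label{lem:irr}
$\Pirr\le C\Delta/\sqrt\eps+C\ell/A$.
\end{lemma}

Next, no root is likely to collect a constant mass in a regular set. Regularity is always defined with respect to the whole network.

\begin{lemma}\label{lem:level}
There is an absolute constant $C_1\ge1$ such that the following holds with $M=C_1A\sqrt\eps$. If $R'$ is the RR set of any root in any induced subnetwork, then
\[ \Pr[x(R')\ge1/4\text{ and }R'\text{ is regular}]\le M/4. \]
\end{lemma}

The last lemma is the main step. It turns this bound into a lower bound on the contribution of RR sets of small mass.

\begin{lemma}\label{lem:small}
If $M\le1/1280$, then $\E\big[y\,\one\{y<3/4\}\big]\ge c\,\dfrac{\eps}{M}\,(\ell-6\Pirr)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Lemma \ref{lem:point} gives $\E[y\one\{y<3/4\}]\le C\Delta$. By Lemmas \ref{lem:small} and \ref{lem:irr},
\[ \ell\le\frac{CM}{\eps}\Delta+6\Pirr\le\frac{C_2A}{\sqrt\eps}\Delta+\frac{C_2}{A}\ell \]
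for an absolute constant $C_2\ge1$. Taking $A=2C_2$ yields $\Delta\ge\sqrt\eps\,\ell/(4C_2^2)$. With this $A$, the conditions $\nu\le\mu\le1/36$ and $M\le1/1280$ hold whenever $\eps\le\eps_0$, for an absolute constant $\eps_0>0$. If $\eps>\eps_0$, the load is also at most $1-\eps_0$. Hence $c_0=\sqrt{\eps_0}/(4C_2^2)$ works in all cases.
\end{proof}

We can now state the guarantee of the algorithm.

\begin{theorem}\label{thm:alg}
Let $\gamma\in(1/\ee,1)$ and $\eps=1+\ln\gamma$. On every $\gamma$-stubborn network, Algorithm \ref{alg:main} returns a $(1-1/\ee+c_0\sqrt\eps/2)$-approximation with probability at least $1-\delta$. Its running time is polynomial in the input size, $1/\eps$ and $\ln(1/\delta)$.
\end{theorem}

\begin{proof}
Let $\xi=c_0\sqrt\eps/(8n)$. The functions averaged in $\mathcal L$ and $\mathcal F$ take values in $[0,1]$ and are $1$-Lipschitz in the $\ell_1$ norm. Apply Hoeffding's inequality and a union bound over a grid of mesh $\xi/(4n)$. With probability at least $1-\delta$, we get $|\hat{\mathcal L}-\mathcal L|\le\xi$ and $|\hat{\mathcal F}-\mathcal F|\le\xi$ on all of $[0,1]^V$. On this event $\mathcal L(x)\ge\OPT/n-2\xi$. Averaging Theorem \ref{thm:round} over the root, with $\alpha=1-1/\ee+c_0\sqrt\eps\le1$, gives
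\[ \sigma(S)/n\ge\mathcal F(x)-2\xi\ge\alpha\mathcal L(x)-2\xi\ge\alpha\,\OPT/n-4\xi. \]
Finally, $4n\xi\le(c_0\sqrt\eps/2)\,\OPT$ because $\OPT\ge1$.
\end{proof}

\section{Hardness Analysis}

We now show that the threshold and the exponent in Theorem \ref{thm:alg} cannot be improved. An instance of \emph{maximum coverage} asks for $K$ sets of a given family that cover the most elements. It has \emph{frequency} at most $d$ if no element lies in more than $d$ sets. We simulate an element by the following gadget, whose output is almost as likely to be activated by one input as by all of them. Its proof is in Appendix \ref{app:gadget}.

\begin{lemma}\label{lem:gadget}
Let $\lambda\in[1/2,1]$, let $d,t\ge1$ be integers, and put $a=2d/\sum_{i=1}^t\lambda^i$. There are numbers
\[ \lambda^t/(d+t)\le q_1\le\dots\le q_d\le(1+a)q_1 \]
with the following property. For every integer $W\ge1$, there is an explicit acyclic network of load at most $\lambda$, with $d$ inputs of in-degree zero and at most $tW$ other nodes, in which seeding any $j\ge1$ inputs activates a designated output with probability within $t^2/W$ of $q_j$.
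\end{lemma}

For $\lambda<1$ the gadget is useful only when $d$ is small, so we need hard instances of bounded frequency. The next lemma, proved in Appendix \ref{app:cover}, is the only place where Unique Games enter.

\begin{lemma}\label{lem:cover}
For every prime $d$ and every $\xi>0$, it is NP-hard to distinguish coverage instances of frequency at most $d$ in which some $K$ sets cover a fraction at least $1-1/d$ of the elements from those in which any $K$ sets cover a fraction at most $1-(1-1/d)^d+\xi$.
\end{lemma}

\begin{theorem}\label{thm:hard}
Fix $\gamma\in(0,1)$ and let $\eps=1+\ln\gamma$. Suppose that a randomized polynomial-time algorithm finds an $\alpha$-approximation with probability at least $2/3$ on every acyclic $\gamma$-stubborn network. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
\begin{enumerate}
\item[(i)] $\alpha\le1-1/\ee$ if $\gamma\le1/\ee$;
\item[(ii)] $\alpha\le1-1/\ee+C\sqrt\eps$ if $\gamma>1/\ee$.
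\end{enumerate}
For deterministic algorithms the same holds unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Take a coverage instance of frequency at most $d$ with optimum at least one, parameters $\lambda$ and $t$, and a small constant $\xi>0$. Put $q=\lambda^t/(d+t)$, $W=\lceil t^2/(\xi q)\rceil$ and $B=\lceil3K/(\xi q)\rceil$. Create a node for each set. For each element, create $B$ copies of the gadget whose inputs are the nodes of the sets containing it, and delete unused inputs. Let $n_0$ be the number of nodes so far. Give every output $L=\lceil3n_0/(\xi q)\rceil$ new out-neighbors, called leaves, by edges of probability $1/3$. The network is acyclic, and its load is at most $\lambda$ because $\ln(3/2)<1/2$. Rounding the probabilities down to polynomially many bits preserves this and changes spreads negligibly.

Let $|S|\le K$, and let $\mathrm{cov}(S)$ be the number of elements covered by the set nodes in $S$. Put $D=BLq_1/3$. The non-leaf nodes contribute at most $n_0\le\xi D$ to $\sigma(S)$. A seed that is not a set node can reach at most $L$ leaves, so these seeds add at most $KL\le\xi D$ active leaves. Therefore
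\[ (1-\xi)\,\mathrm{cov}(S)\le\sigma(S)/D\le(1+a+\xi)\,\mathrm{cov}(S)+2\xi. \]
An $\alpha$-approximation for IM thus gives the ratio $\alpha/(1+a)-O(\xi)$ for the coverage instance.

For (i), take $\lambda=1$, let $d$ be the number of sets, and let $t=\lceil2d/\xi\rceil$. The network is $\gamma$-stubborn and has polynomial size, and $a\le\xi$. Approximating maximum coverage within any constant above $1-1/\ee$ is NP-hard \citep{Feige}. Since $\xi$ is arbitrary, (i) follows.

For (ii) we may assume $\eps\le1/2$. Take $\lambda=1-\eps$, $t=\lceil1/\eps\rceil$ and a prime $d\in[\eps^{-1/2},2\eps^{-1/2}]$. These are constants, so the network has polynomial size. Moreover,
\begin{equation}\label{eq:a}
\sum_{i=1}^t\lambda^i=\frac{\lambda(1-\lambda^t)}{\eps}\ge\frac1{4\eps},\qquad\text{so}\qquad a\le8d\eps.
\end{equation}
By Lemma \ref{lem:cover},
\[ \alpha\le(1+8d\eps)\,\frac{1-(1-1/d)^d}{1-1/d}=1-1/\ee+O(d\eps+1/d)=1-1/\ee+O(\sqrt\eps).\qedhere \]
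\end{proof}

The same gadget, applied to the classical tight example for greedy, shows that greedy is not optimal just above the threshold.

\begin{proposition}\label{prop:greedy}
For every $\eps\in(0,1)$ there is an instance of load at most $1-\eps$ on which the greedy algorithm, with exact values of $\sigma$, has ratio at most $1-1/\ee+C\eps$.
\end{proposition}

\begin{proof}
We may assume that $\eps\le1/54$ is rational. Let $K=\lceil1/\eps\rceil$ and normalize the total number of elements to one. Take $K$ disjoint \emph{columns} of size $1/K$, and $K$ disjoint \emph{rows} of sizes $r_i=(1+18\eps)(1-1/K)^{i-1}/K$, each divided equally among the columns. This is possible because $\sum_ir_i\le1$.

Apply the construction above with $d=2$, $\lambda=1-\eps$ and $t=\lceil1/\eps\rceil$. Let $\xi\to0$. By \eqref{eq:a}, the normalized spread converges, uniformly over $|S|\le K$, to the coverage in which a doubly covered element counts $q_2/q_1\le1+16\eps$ times. Suppose that rows $1,\dots,i-1$ have been chosen and have total size $r$. The marginal value of a column is at most $(1-r+16\eps)/K$. That of row $i$ is $r_i=(1-r+18\eps)/K$, and later rows are strictly smaller. So for small $\xi$ greedy takes the rows. Their value is $(1+18\eps)(1-(1-1/K)^K)=1-1/\ee+O(\eps)$, whereas the columns have value one.
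\end{proof}

Finally, we return to the online problem.

\begin{corollary}
Consider OIM with node-level feedback on $\gamma$-stubborn networks. If $\gamma>1/\ee$, a polynomial-time learner has $(1-1/\ee+c_0\sqrt\eps/4)$-scaled regret $O(n^4m^2\eps^{-1}\ln(nT))$. If $\gamma\le1/\ee$ and $\alpha>1-1/\ee$ is fixed, no polynomial-time learner has $\alpha$-scaled regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{corollary}

\begin{proof}
Let $\xi=c_0\sqrt\eps/(8nm)$. As in the initial phase of \citet{ZCSZ}, seed each node alone for $r=\lceil\xi^{-2}\ln(2mT)\rceil$ rounds. The first steps of these cascades give $r$ independent samples of each edge. Subtract $\xi$ from each empirical frequency and truncate at zero to obtain $\hat p$. With probability at least $1-1/T$ we have $p-2\xi\le\hat p\le p$. Then $\hat p$ is $\gamma$-stubborn, and by coupling the edges, it underestimates every spread by at most $2nm\xi\le(c_0\sqrt\eps/4)\OPT$. Run Algorithm \ref{alg:main} on $\hat p$ with $\delta=1/T$ and play its output in all remaining rounds. The regret is at most $n^2r+2n$.

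For the second claim, let $1-1/\ee<\alpha'<\alpha$ and run the learner on simulated cascades of a known network. For a sufficiently large polynomial $T$, the expected average of $\sigma(S_t)/\OPT$ is at least $(\alpha+\alpha')/2$. So, with constant probability, some $S_t$ is an $\alpha'$-approximation. Repeating the run and comparing the candidates by simulation contradicts Theorem \ref{thm:hard}(i).
\end{proof}

We remark that the logarithmic dependence on $T$ comes from the slack in the scaling factor. The content of the corollary is the location of the threshold.

\section{Conclusion}

Stubbornness was assumed in order to make edge probabilities learnable, but it also changes the complexity of choosing seeds. The ratio $1-1/\ee$ can be beaten exactly when $\gamma>1/\ee$, and the best improvement has order $\sqrt{\gamma-1/\ee}$.

Several questions remain. Our constant $c_0$ is very small, and we do not know the exact value of $\alpha^*(\gamma)$ for any $\gamma\in(1/\ee,1)$. It would also be interesting to attain the square-root improvement in nearly linear time, and to decide whether the bound in Proposition \ref{prop:greedy} has the right order.

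\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:point}}\label{app:point}

Write
\[ \Gamma=\Big[1-\ee^{-y}-(1-1/\ee)\kappa(y)\Big]+\Big[\ee^{-y}-\prod_{u\in R}(1-x_u)\Big]. \]
On $[0,1]$, the first bracket vanishes at both ends and has second derivative at most $-1/\ee$, so it is at least $y(1-y)/(2\ee)$. For $y\ge1$ it equals $\ee^{-1}-\ee^{-y}\ge\kappa(y-1)/(2\ee)$. Since $1-t\le\exp(-t-t^2/2)$ on $[0,1]$, the second bracket is at least $\ee^{-y}\big(1-\exp(-\sum_{u\in R}x_u^2/2)\big)\ge0$. This proves the first inequality. The second follows from the second bracket if $y\le2$, and from the first bracket if $y>2$. \qed

\section{Proof of Lemma \ref{lem:irr}}\label{app:irr}

If the heavy nodes of $R$ have mass at least $1/12$, then $\sum_{u\in R}x_u^2\ge\mu/12$, and Lemma \ref{lem:point} gives $\Gamma\ge c\mu$. It gives the same bound if $y\ge1/4$ and $|y-1|>\mu$. By Markov's inequality, these two events have probability at most $C\Delta/\mu$.

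It remains to consider the event that $Y(R)\ge3b$ and $\mathcal E=\{|y-1|\le\mu\}$ holds. On $\mathcal E$, the nodes of $R$ contribute at most $by\le2b$ to $Y(R)$. Hence $Y(R)\ge3b$ implies
\[ B:=\sum_{u\notin R\text{ medium}}x_uH_u(R)\ge b. \]
By Markov's inequality again, it suffices to prove $\E[B\one_{\mathcal E}]\le C\ell/A$.

\paragraph{Step 1: Exploring $R$.}
Initially only the root is \emph{found}. In each step we examine, by a fixed rule, an unexamined edge whose head is found and whose tail is not. If it is live, its tail becomes found. When no such edge remains, the found set is $R$. In this proof we also stop as soon as the found mass reaches $2$. Let $\omega_e$ indicate that $e$ is live, and let
\[ \Xi=\sum_{e\text{ examined, with medium tail}}(\omega_e-p(e)). \]
This is the final value of a martingale. So $\E[\Xi^2]$ is at most the expected sum of $p(e)$ over the same edges, which is the expected number of medium nodes found through an edge. The found mass is at most $\min\{y,3\}$, and each medium node has mass above $\nu$. Thus $\E[\Xi^2]\le3\ell/\nu$.

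\paragraph{Step 2: A covariance bound.}
Let $\Phi=\min\{(y-1+\mu)_+,3\mu\}$. It is an increasing function of $\omega$ and vanishes unless $y\ge1/2$, so $\E[\Phi^2]\le18\mu^2\ell$. Let $\Phi^e$ be its value when $e$ is made live. Whether $e$ is examined does not depend on $\omega_e$. Therefore
\[ \E\big[\Phi\,\one\{e\text{ examined}\}(\omega_e-p(e))\big]=p(e)\,\E\big[\one\{e\text{ examined and dead}\}(\Phi^e-\Phi)\big]. \]
On $\mathcal E$ the exploration does not stop early, so every edge from a medium node $u\notin R$ into $R$ is examined and dead. Making it live raises $y$ by at least $x_u$. It also raises $\Phi$ by at least $x_u$, because $x_u\le\mu$ and $0\le y-1+\mu\le2\mu$. Summing over the edges with medium tails and using $p(e)\ge\theta(e)/2$, we obtain
\[ \tfrac12\E[B\one_{\mathcal E}]\le\E[\Xi\Phi]\le\sqrt{\E[\Xi^2]\,\E[\Phi^2]}\le\sqrt{54}\,\frac{\mu\ell}{\sqrt\nu}=\sqrt{54}\,\frac\ell A. \]
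This completes the proof. \qed

\section{Proof of Lemma \ref{lem:level}}\label{app:level}

Let $w$ be the root of $R'$. All edges below belong to the subnetwork. If $R'$ is regular and has mass at least $1/4$, then its light nodes or its medium nodes have mass at least $1/12$.

\paragraph{Step 1: Light nodes.}
In the first case $|R'|\ge1/(12\nu)$. The number of live edges entering a node is dominated by a Poisson variable of mean one. Hence $|R'|$ is dominated by the total progeny of a critical Poisson branching process, which equals $k$ with probability $\ee^{-k}k^{k-1}/k!=O(k^{-3/2})$. This case therefore has probability at most $C\sqrt\nu=CA\sqrt\eps$.

For the second case, run the exploration of Appendix \ref{app:irr} from $w$ without early stopping. An examined edge with tail $u$ is \emph{early} if the edges out of $u$ examined so far, including this one, have total $\theta$-value at most $b$. A node of $R'\setminus\{w\}$ is \emph{early} if it is found through an early edge, and \emph{late} otherwise. A medium root has mass at most $\mu\le1/36$. So the early medium nodes or the late medium nodes have mass at least $1/36$.

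\paragraph{Step 2: Early medium nodes.}
Let $I=\sum x_u\omega_e$ and $J=\sum x_u\theta(e)$, where both sums run over the early edges $e$ with a medium tail $u$. Then $I$ is the mass of the early medium nodes, and $J\le Y(R')$. For $x_u\le\mu$,
\[ \E[\exp(x_u\omega_e/\mu)]\le1+2\theta(e)x_u/\mu\le\exp(2\theta(e)x_u/\mu). \]
Thus $\exp((I-2J)/\mu)$ is the final value of a supermartingale started at one. If $I\ge1/36$ and $R'$ is regular, then $I-2J\ge1/36-6b\ge1/130$. This has probability at most $\exp(-1/(130\mu))\le130\mu$.

\paragraph{Step 3: Late medium nodes.}
For $u\ne w$, let $R'_u$ be the RR set of $w$ after $u$ is deleted. Let $h_u=H_u(R'_u)$, and let $N_u$ be the sum of the Poisson variables $N_e$ over the edges from $u$ into $R'_u$. Given $R'_u$, the variable $N_u$ is Poisson with mean $h_u$. Also, $u\in R'$ if and only if $N_u\ge1$. Consequently
\[ \sum_{u\ne w}(N_u-1)_+=\sum_{u\ne w}N_u-(|R'|-1)\le\sum_{e\text{ with head in }R'}N_e-|R'|+1. \]
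Whether a node lies in $R'$ does not depend on the edges entering it. Since the load is at most one, the right-hand side has expectation at most one.

Every node found before $u$ lies in $R'_u$, so a late node $u$ has $h_u>b$. A Poisson variable of mean at least $b$ exceeds one with probability at least $c$. Hence the expected number of late nodes is at most
\[ \sum_{u\ne w}\Pr[h_u>b]\le C\sum_{u\ne w}\E[(N_u-1)_+]\le C. \]
To have mass $1/36$, there must be at least $1/(36\mu)$ late medium nodes. This has probability at most $C\mu$. Adding the three bounds proves the lemma. \qed

\section{Proof of Lemma \ref{lem:small}}\label{app:small}

We explore $R$ depth first and cut it into pieces. We then show that, after a typical early piece, the rest of the search has a good chance of collecting little mass.

Replacing an edge by parallel edges with the same total $\theta$-value changes neither the laws of RR sets nor the quantities $H_u$. So we may assume $p(e)\le1/10$ for all $e$. We measure mass by $z(U)=4x(U)$ throughout this proof. Note that $\eps\le M$.

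\paragraph{Step 1: Ordering the edges.}
A \emph{state} consists of an induced subnetwork and a root $w$ in it. For a state with RR set $R'$, define
\[ f=\E[\kappa(z(R'))],\qquad s=\E\big[z(R')\one\{z(R')<1\}\big]. \]
Let $e_1,\dots,e_k$ be the edges entering $w$ in the subnetwork, with probabilities $p_1,\dots,p_k$. For $J\subseteq[k]$, let $Z_J$ be the $z$-mass of the RR set, including $w$, when the edges $e_j$ with $j\notin J$ are deleted. The function $F(J)=\E[\kappa(Z_J)]$ is monotone and subadditive, and $F([k])=f$. The deleted edges are all dead with probability at least $1/\ee$, independently of $Z_J$. Hence
\begin{equation}\label{eq:sJ}
\E\big[Z_J\one\{Z_J<1\}\big]\le\ee\,s.
\end{equation}
Write $Z_{<j}$ and $Z_{>j}$ for the cases $J=\{1,\dots,j-1\}$ and $J=\{j+1,\dots,k\}$. Put $a_j=\E[\kappa(Z_{<j})]$ and $\varphi_j=\E[\kappa(Z_{>j})]\le f$. Reversing the order of the edges exchanges $\sum_jp_ja_j$ and $\sum_jp_j\varphi_j$. We may therefore fix, for each state, an order with $\sum_jp_j\varphi_j\le\sum_jp_ja_j$. We claim that
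\begin{equation}\label{eq:order}
\sum_jp_j(1-a_j)(1+\varphi_j)\le1-\eps,\qquad \sum_jp_j(1-a_j)\le1-\frac{f+\eps}{10}.
\end{equation}
The first sum is at most $\sum_jp_j(1-a_j+\varphi_j)\le\sum_jp_j\le1-\eps$. The second inequality is immediate if $\sum_jp_j\le1/2$. Otherwise, split $[k]$ into a prefix $J$ and a suffix $J'$, each with total probability at least $1/5$. Then $\varphi_j\ge F(J')$ on $J$ and $a_j\ge F(J)$ on $J'$. So
\[ 2\sum_jp_ja_j\ge\sum_jp_j(a_j+\varphi_j)\ge\frac{F(J)+F(J')}5\ge\frac f5, \]
which proves the claim.

\paragraph{Step 2: A weighted search.}
The search begins by calling $v$. The state of a call to $w$ has root $w$ and is induced by the nodes that are unmarked when the call starts. The call marks $w$ and treats $e_1,\dots,e_k$ in the order fixed for this state. If the tail of $e_j$ is still unmarked, it examines $e_j$, and if $e_j$ is live, it calls the tail.

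Let $f_w$ and $s_w$ be the values of $f$ and $s$ for this state. Let $D_w$ be the set marked during the call, and let $\E_w$ denote expectation given the history at its start. Only edges entering marked nodes have been examined at that time. So, under $\E_w$, the set $D_w$ is distributed as the RR set of the state.

Just before $e_j$ is treated, the call has marked mass $Z_{<j}$. If $u$ is called through $e_j$, we say that $u$ is a child of $w$, and put $\rho_u=(1-Z_{<j})_+$ and $\varphi_u=\varphi_j$. Since $\E_w[(1-Z_{<j})_+]=1-a_j$, inequality \eqref{eq:order} gives the first two of the following bounds, in which $u$ runs over the children of $w$:
\begin{equation}\label{eq:step}
\E_w\sum_u\rho_u(1+\varphi_u)\le1-\eps,\qquad
\E_w\sum_u\rho_u\le1-\frac{f_w+\eps}{10},\qquad
\E_w\sum_u\rho_uf_u\le f_w.
\end{equation}
For the third, we may replace $f_u$ by $\kappa(z(D_u))$ inside the expectation. The inequality $(1-Z)_+\kappa(t)\le\kappa(Z+t)-\kappa(Z)$ then bounds the sum by $\kappa(z(D_w))$.

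For a called node $u$ with line of ancestors $v=u_0,u_1,\dots,u_h=u$, define
\[ W_u=\prod_{i=1}^h\rho_{u_i},\qquad \Lambda_u=\prod_{i=1}^h(1+\varphi_{u_i}),\qquad Q_u=\sum_{i=0}^{h-1}f_{u_i}(f_{u_i}+\eps). \]
Let $L_u$ be the mass marked before $u$. It is the sum of the quantities $Z_{<j}$ along this line, so $W_u\ge(1-L_u)_+$.

Let $\eta=10^{-4}$. Going down from the root, we give each called node $u$ the first label that applies:
\begin{enumerate}
\item \emph{costly}, if $\Lambda_u>16(f_u+\eps)/\eps$ or $Q_u>640M$;
\item \emph{rich}, if $s_u\ge\eta f_u\min\{f_u+\eps,M\}/M$;
\item \emph{high}, if $f_u>M$;
\item \emph{internal}, otherwise.
\end{enumerate}
Nodes of the first three kinds are \emph{terminal}, and their descendants receive no label. The label of $u$ is known when its call starts.

The \emph{piece} of a labeled node $u$ is $\{u\}$ if $u$ is internal and $D_u$ if $u$ is terminal. Let $z_u$ be its mass. The pieces partition $R$ and are marked one after another. Therefore
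\[ \sum_{u\text{ labeled}}(1-L_u)_+\kappa(z_u)\ge\int_0^{z(R)}(1-t)_+\,dt\ge\tfrac12\kappa(z(R)). \]
Let $\Sigma_{\mathrm{costly}}$ be the expectation of the part of this sum that comes from costly nodes, and similarly for the other labels. Then
\begin{equation}\label{eq:flow}
\Sigma_{\mathrm{costly}}+\Sigma_{\mathrm{rich}}+\Sigma_{\mathrm{high}}+\Sigma_{\mathrm{internal}}\ge f_v/2.
\end{equation}
For the three terminal labels, $\kappa(z_u)$ may be replaced by $f_u$ in these expectations.

\paragraph{Step 3: Costly nodes.}
Let $\Psi$ be concave and nondecreasing on $[0,\infty)$ with $\Psi(0)=0$. By Jensen's inequality, its integral against a measure of total mass at most $a$ and first moment at most $t$ is at most $a\Psi(t/a)$. We apply this twice at an internal node $w$. Write $f=f_w$, and note that $0<f\le M$.

First take $\Psi_1(t)=t/(t+\eps)$. By \eqref{eq:step} and $\varphi_u\le f$,
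\[ \E_w\sum_u\rho_u(1+\varphi_u)\Psi_1(f_u)\le\Big(\frac1{1-\eps}+\frac\eps{f(1+f)}\Big)^{-1}\le\Big(1+\frac\eps f\Big)^{-1}=\Psi_1(f). \]
Next take $\Psi_2(t)=t-t^2/(4M)$ for $t\le2M$ and $\Psi_2(t)=M$ for $t\ge2M$. With $a=1-(f+\eps)/10$ we have $f/a\le2M$, and so
\[ \E_w\sum_u\rho_u\Psi_2(f_u)\le f-\frac{f^2}{4Ma}\le\Psi_2(f)-\frac{f^2(f+\eps)}{40M}. \]
Moreover, \eqref{eq:step} gives $\E_w\sum_u\rho_uf_uQ_u\le fQ_w+f^2(f+\eps)$.

Now consider the two nonnegative quantities
\[ W_u\Lambda_u\Psi_1(f_u)\qquad\text{and}\qquad W_u\big(40M\Psi_2(f_u)+f_uQ_u\big). \]
For each of them, we have shown that the conditional expectation of its sum over the children of an internal node is at most its value at that node. Telescoping over the internal nodes yields
\[ \E\sum_{u\text{ terminal}}W_uf_u\frac{\Lambda_u}{f_u+\eps}\le\frac{f_v}\eps,\qquad \E\sum_{u\text{ terminal}}W_uf_uQ_u\le40Mf_v. \]
Since $(1-L_u)_+\le W_u$, the definition of a costly node gives $\Sigma_{\mathrm{costly}}\le f_v/16+f_v/16$.

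\paragraph{Step 4: High nodes.}
A high node $u$ is not rich, so $s_u\le f_u/4$. By Lemma \ref{lem:level},
\[ f_u=s_u+\E_u\one\{z(D_u)\ge1\}\le\frac{f_u}4+\frac M4+\E_u\one\{z(D_u)\ge1,\ D_u\text{ irregular}\}. \]
As $f_u>M$, the last term is at least $f_u/2$. At most one piece has both $L_u<1$ and $z_u\ge1$. If that piece is irregular, then $R$ is irregular and $y\ge1/4$. Hence $\Sigma_{\mathrm{high}}\le2\Pirr$. Together with \eqref{eq:flow}, Step 3 and $f_v\ge\ell$, this gives
\begin{equation}\label{eq:good}
\Sigma_{\mathrm{rich}}+\Sigma_{\mathrm{internal}}\ge\tfrac38f_v-2\Pirr\ge\tfrac38(\ell-6\Pirr).
\end{equation}

\paragraph{Step 5: Finishing with little mass.}
Let $u$ be rich or internal, with line $u_0,\dots,u_h=u$. Condition on the history at the moment the call to $u$ returns. We claim that the mass marked afterwards is less than one with probability at least
\begin{equation}\label{eq:finish}
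\frac{\eps}{256\min\{f_u+\eps,M\}}.
\end{equation}

The search goes on by completing the calls to $u_{h-1},\dots,u_0$. Suppose that $u_i$ called $u_{i+1}$ through $e_j$. The rest of the call to $u_i$ explores from the edges after $e_j$, and uses only unexamined edges in a part of the subnetwork of its state. Given everything before, the mass it marks is thus stochastically dominated by the variable $Z_{>j}$ of that state. It follows that the total remaining mass is dominated by $\sum_{i<h}X_i$, where the $X_i$ are independent copies of these variables.

Each $u_i$ with $i<h$ is internal. So $\Pr[X_i<1]\ge1-\varphi_{u_{i+1}}\ge1-f_{u_i}\ge1/2$. By \eqref{eq:sJ}, and because these nodes are not rich and $u$ is not costly,
\[ \sum_{i<h}\E[X_i\mid X_i<1]\le2\ee\sum_{i<h}s_{u_i}\le2\ee\eta\,Q_u/M\le1/2. \]
Apply Markov's inequality conditionally on the event that all $X_i<1$. This gives
\[ \Pr\Big[\sum_{i<h}X_i<1\Big]\ge\frac12\prod_{i=1}^h(1-\varphi_{u_i})=\frac{\prod_{i=1}^h(1-\varphi_{u_i}^2)}{2\Lambda_u}\ge\frac{1-Q_u}{2\Lambda_u}\ge\frac1{4\Lambda_u}, \]
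where we used $Q_u\le640M\le1/2$. Since $u$ is not costly, $\Lambda_u\le16(f_u+\eps)/\eps$. If $u$ has a parent $w$, then $w$ is internal, so also $\Lambda_u\le2\Lambda_w\le64M/\eps$. The bound $\Lambda_u\le64M/\eps$ holds at the root too. This proves \eqref{eq:finish}.

\paragraph{Step 6: Conclusion.}
Call a rich or internal node $u$ a \emph{witness} if $L_u<1$, $z(D_u)<1$, and the mass marked after its call returns is less than one. If there is a witness, then $z(R)<3$. Since the pieces are disjoint,
\[ z(R)\one\{z(R)<3\}\ge\sum_{u\text{ witness}}z_u. \]
Suppose that $L_u<1$. If $u$ is rich, \eqref{eq:finish} gives
\[ \E_u\big[z_u\one\{u\text{ is a witness}\}\big]\ge\frac{\eps\,s_u}{256\min\{f_u+\eps,M\}}\ge\frac{\eta\eps}{256M}f_u. \]
If $u$ is internal, then $\kappa(z_u)\le f_u\le M$, so $z_u<1$. Also $D_u=\{u\}$ with probability at least $1/\ee$. The same expectation is then at least $\eps z_u/(256\ee M)\ge\eta\eps z_u/(256M)$. Summing over $u$ and using \eqref{eq:good}, we obtain
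\[ 4\,\E\big[y\one\{y<3/4\}\big]\ge\frac{\eta\eps}{256M}\big(\Sigma_{\mathrm{rich}}+\Sigma_{\mathrm{internal}}\big)\ge\frac{3\eta\eps}{2048M}(\ell-6\Pirr). \]
This completes the proof. \qed

\section{Proof of Lemma \ref{lem:gadget}}\label{app:gadget}

Let $g(u)=1-\ee^{-\lambda u}$, let $g^i$ be its $i$-th iterate, and put $q_j=g^t(j/d)$. These numbers increase with $j$. The function $h(r)=1/(1-\ee^{-r})-1/r$ increases from $1/2$ to $1$ on $(0,\infty)$, as its derivative is $r^{-2}-(2\sinh(r/2))^{-2}>0$. Iterating the identity $1/g(u)=1/(\lambda u)+h(\lambda u)$ gives
\[ \frac{\lambda^t}{q_j}=\frac dj+\sum_{i=1}^t\lambda^i\,h\big(\lambda g^{i-1}(j/d)\big). \]
The sum increases with $j$. Therefore
\[ \frac{\lambda^t}{q_1}\le d+t,\qquad \frac{\lambda^t}{q_1}\le d+\frac{\lambda^t}{q_d},\qquad \frac{\lambda^t}{q_d}\ge\frac12\sum_{i=1}^t\lambda^i. \]
The first inequality is the lower bound on $q_1$, and the other two give $q_d/q_1\le1+a$.

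The network has layers $0,\dots,t$. Layer $0$ is the output, layer $t$ consists of the inputs, and each other layer has $W$ nodes. Every node of layer $i+1$ has an edge to every node of layer $i$. Its $\theta$-value is $\lambda$ divided by the size of layer $i+1$, so the load is $\lambda$.

Consider the RR set of the output, and suppose it has $k$ nodes in layer $i\le t-2$. Its nodes in layer $i+1$ are distributed as the occupied bins when a Poisson number of balls, of mean $\lambda k$, is thrown into $W$ bins. Two balls collide with probability at most $k^2/(2W)$. Let $(Z_i)$ be a branching process with $Z_0=1$ and Poisson offspring of mean $\lambda$. Since $\E[Z_i^2]\le1+i$, the sizes of the RR set in layers $0,\dots,t-1$ can be coupled to equal $Z_0,\dots,Z_{t-1}$ except with probability at most $t^2/W$. Up to this error, $j$ seeded inputs activate the output with probability
\[ 1-\E\big[\exp(-\lambda jZ_{t-1}/d)\big]=g^{t-1}(g(j/d))=q_j, \]
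where we used $1-\E[(1-u)^{Z_i}]=g^i(u)$. \qed

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

We first state the two results that we use.

A \emph{unique game} is a bipartite multigraph with sides $\mathcal U$ and $\mathcal W$, with a permutation $\pi_e$ of $[h]$ for each edge. A labeling $l:\mathcal U\cup\mathcal W\to[h]$ satisfies $e=(u,w)$ if $\pi_e(l(w))=l(u)$. For every $\delta>0$ there is an $h$ for which it is NP-hard to distinguish games in which some labeling satisfies a fraction at least $1-\delta$ of the edges from games in which none satisfies more than a fraction $\delta$ \citep{Khot,UG}. We may assume that all vertices of $\mathcal W$ have the same degree \citep{KR}.

For $g:\F_d^h\to[0,1]$, let $\Inf_l^{\le k}(g)$ be the influence of coordinate $l$ on the part of $g$ of degree at most $k$, under the uniform measure. It is convex in $g$ and at most one, and its sum over $l$ is at most $k$. Let $\mathcal D$ be a pairwise independent distribution on $\F_d^d$ with uniform marginals and full support. Let $a_1,\dots,a_d\in\F_d^h$ be the rows of a matrix whose $h$ columns are independent samples of $\mathcal D$. By \citet{Mossel}, as stated in \citet[Theorem 2.5]{AM}, there are $\tau,k>0$, depending only on $\mathcal D$ and $\xi$, such that
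\begin{equation}\label{eq:mossel}
\max_l\Inf_l^{\le k}(g)<\tau\quad\Longrightarrow\quad\E\prod_{i=1}^dg(a_i)\ge(\E g)^d-\xi/3.
\end{equation}

\paragraph{Step 1: The instance.}
Let $\mathcal D$ be uniform on $\F_d^d$ with probability $1/(2d^2)$. Otherwise let it be the vector $(r+ir')_{i=1}^d$, with $r,r'\in\F_d$ independent and uniform. This distribution has the properties above. The vector $(r+ir')_i$ has a zero entry unless $r'=0\ne r$. So a sample of $\mathcal D$ has a zero entry with probability at least $1-1/d+1/(2d^2)$.

Take a unique game with $\delta<\min\{1/(4d^3),\ \xi\tau^2/(12k)\}$. The sets are indexed by the pairs $(w,a)\in\mathcal W\times\F_d^h$, and $K=|\mathcal W|d^{h-1}$. To generate an element, choose $u\in\mathcal U$ with probability proportional to its degree, independent uniform edges $e_i=(u,w_i)$ at $u$ for $i=1,\dots,d$, and $a_1,\dots,a_d$ as above. The element lies in the sets $(w_i,a_i\circ\pi_{e_i})$, so its frequency is at most $d$. There are polynomially many outcomes. We replicate each in proportion to its probability, with total rounding error at most $\min\{1/(4d^2),\xi/3\}$.

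\paragraph{Step 2: Completeness.}
Suppose that $l$ satisfies a fraction $1-\delta$ of the edges. Choose the $K$ sets $(w,a)$ with $a(l(w))=0$. An element is covered if all its edges $e_i$ are satisfied and column $l(u)$ has a zero entry. This has probability at least $1-1/d+1/(2d^2)-d\delta\ge1-1/d+1/(4d^2)$.

\paragraph{Step 3: Soundness.}
Suppose that no labeling satisfies more than a fraction $\delta$ of the edges, and choose any $K$ sets. Let $g_w(a)$ indicate that $(w,a)$ is not chosen. Let $g_u(a)$ be the average of $g_w(a\circ\pi_e)$ over the edges $e=(u,w)$ at $u$. The probability that an element is uncovered is $\E_u\E\prod_ig_u(a_i)$. Since the degrees in $\mathcal W$ are equal, $\E_u\E g_u=1-1/d$.

Call $u$ \emph{influential} if $\Inf_l^{\le k}(g_u)\ge\tau$ for some $l$, and give it such a label $l$. By convexity, at least a fraction $\tau/2$ of its edges $e=(u,w)$ have $\Inf^{\le k}_{\pi_e^{-1}(l)}(g_w)\ge\tau/2$. Label each $w$ uniformly among its coordinates of influence at least $\tau/2$, if there are any. There are at most $2k/\tau$ of them. If $u$ were influential with probability at least $\xi/3$, this labeling would satisfy an expected fraction at least $\xi\tau^2/(12k)>\delta$ of the edges, which is impossible. Hence \eqref{eq:mossel} and Jensen's inequality give
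\[ \E_u\E\prod_{i=1}^dg_u(a_i)\ge\E_u(\E g_u)^d-2\xi/3\ge(1-1/d)^d-2\xi/3. \]
Allowing for the rounding error in Steps 2 and 3 proves the lemma. \qed

\end{document}
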